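\documentclass[letterpaper,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{definition}{\bf Definition}
\newtheorem{remark}{\bf Remark}
\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}

\begin{document}

\title{Wisdom of Crowds Under Manipulation:\\ A Range Law for Self-Confidence Adaptation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agents who repeatedly average their opinions, and who each choose their self-confidence so as to minimize their own error, can attain the optimal estimate on any strongly connected network. This result of Como, Fagnani, and Proskurnikov requires everybody to optimize, using knowledge of the whole network. It fails in the presence of a single \emph{bot}, a node that speaks and never listens.

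In this paper, we determine when self-interest makes a crowd wise despite bots. Self-confidence is the weight that an agent keeps on her own measurement, the network is an arbitrary weighted directed graph, and the bots may know the true state and all the measurements. The answer depends on the \emph{range} of an agent: the total precision of the distinct agents that a random walk started from her meets before it meets a bot. In every Nash equilibrium, her mean square error is at most $8/d$, where $d$ is her precision-weighted distance from the bots. Against bots sharing a fixed bias, her error vanishes along a sequence of networks if and only if her range diverges in probability.

We derive two consequences with optimal exponents. If a planner can give every agent error at most $v^*$ against such bots, then every equilibrium gives every agent error $O((v^*)^{2/3})$. If bots hold a fraction $\epsilon$ of the total degree of an undirected graph, the degree-weighted average error is $O(\epsilon^{2/7})$, and $O(\epsilon^{2/5})$ on sparse graphs. Finally, over a sequence of issues, all these upper bounds are achieved in time average by a myopic rule that uses no knowledge of the network, the variances, or the bots.
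\end{abstract}

\section{Introduction}

Iterative opinion pooling \cite{DeGroot} can fail to aggregate information in two ways. A few prominent agents may dominate the consensus, so that their errors do not average out \cite{GJ}. Alternatively, a few stubborn agents may never update, in which case everybody else's information is eventually forgotten \cite{ACFO,VS}.

Como, Fagnani, and Proskurnikov \cite{CFP22,CFP} showed that self-interest cures the first failure. In their game, every agent chooses the weight on her own current opinion in order to minimize the variance of her final estimate. The strict Nash equilibria are exactly the profiles that produce the best linear unbiased estimate, and best response dynamics converge to this set. The analysis rests on consensus, which gives all players the same cost function. Moreover, a best response is computed from the centralities, variances, and actions of all the agents.

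We ask whether self-interest also cures the second failure, and whether agents can get there from their own experience. For this question to be meaningful, an agent must be able to remember her measurement without becoming stubborn herself. We therefore let her choose the weight on her \emph{initial} opinion, as in the Friedkin--Johnsen model \cite{FJ}. This is what the game of \cite{CFP} becomes when the agents are even slightly impatient (Remark~\ref{rem:discount}). With bots there is no consensus and no common cost. An agent who holds on to her measurement shields those who listen to her, but she does not take this into account, so there is no obvious reason for equilibria to be accurate.

The closest earlier work is by Banerjee and Compte \cite{BC}, who introduced the strategic choice of Friedkin--Johnsen weights, with transmission errors in place of bots. On a fixed network, they show that equilibrium weights scale as the cube root of a vanishing error variance and are inefficiently small. They also analyze the complete graph, the directed circle, and the star. Our bounds are uniform over all networks, and the method applies to their model as well (Remark~\ref{rem:BC}).

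Amir et al.\ \cite{AAAP} design a nonlinear averaging rule under which agents far from all bots learn approximately. Their rule needs neither optimization nor feedback, but the result assumes an undirected graph of bounded degree with a subexponential growth condition. Tian et al.\ \cite{Tian} optimize Friedkin--Johnsen weights cooperatively. Li et al.\ \cite{LAK} adapt weights online so that Byzantine neighbors leave an agent no worse off than she would be alone. Kearns, Roth, and Ryu \cite{KRR} and Bateni et al.\ \cite{Bateni} bound the error of networked least-squares learners in terms of depth. They allow correlated features, but their networks are acyclic and each learner weighs every parent separately. We share with them the idea of using only first-order optimality conditions. Here, however, opinions echo around cycles, and an agent sees only a fixed average of her neighbors, from which she cannot remove a bot.

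\subsection*{Contributions of this paper}

Our first and main contribution is Theorem~\ref{theo:range}. It bounds the equilibrium error of each agent from above and below in terms of the range of a random walk, with no assumption on degrees, weights, centralities, or growth. It yields a necessary and sufficient condition for wisdom (Corollary~\ref{coro:wise}), in which the vanishing influence condition of \cite{GJ} is replaced by divergence of the range. The proof uses a submartingale built from a convex program that gains constraints whenever the walk meets a new agent (Lemma~\ref{lemma:key}).

Second, we find the optimal exponent relating equilibrium errors to the planner's optimum (Theorem~\ref{theo:anarchy}), and the optimal exponents for the harm that a small share of bots can do in an undirected graph (Theorem~\ref{theo:undirected}).

Third, we show that the upper bounds do not require equilibrium play (Theorem~\ref{theo:learning}). It suffices that, after each issue, every agent corrects her self-confidence in proportion to her own realized error. Without bots, the same rule attains exactly the optimal variance of \cite{CFP}.

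\subsection*{Structure of the paper}

Section~\ref{sec:setup} introduces the game and the range. Section~\ref{sec:nash} proves the range law, and Section~\ref{sec:eff} applies it to the efficiency of equilibria. Section~\ref{sec:dyn} treats learning. Section~\ref{sec:ex} gives examples and Section~\ref{sec:concl} lists open problems. The constructions showing that the exponents are optimal are in the appendices.

\subsection*{Notational conventions}

For square-integrable random variables, we write $\ip fg=\E[fg]$ and $\|f\|^2=\ip ff$. Vector inequalities hold entry by entry, $\one$ is the all-ones vector, and $\one_F$ is the indicator of an event $F$. The graph of a stochastic matrix $P$ has a link $(i,j)$ when $P_{ij}>0$, that is, when $i$ listens to $j$. The letters $c$ and $C$ denote positive absolute constants whose values may change between occurrences.

\section{Problem setup and preliminary results}\label{sec:setup}

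A finite node set $\mc V$ is partitioned into a set $\mc A$ of \emph{agents} and a set $\mc B$ of \emph{bots}. The social network is a row-stochastic matrix $P$ indexed by $\mc V$. Unless stated otherwise, we assume that every agent has a path to $\mc B$.

\subsection{Distributed Estimation in the Presence of Bots}

Node $i$ starts from the opinion $x_i(0)=\theta+\xi_i$, where $\theta$ is the state of the world. The agents' errors $\xi_i$ are centered and uncorrelated, with variances $\sigma_i^2>0$. We denote precisions by
$$\tau_i=\sigma_i^{-2},\qquad \tau(\mc S)=\sum_{i\in\mc S}\tau_i .$$
The bots' errors are arbitrary random variables satisfying
$$\|\xi_b\|\le\beta,\qquad b\in\mc B,$$
for some $\beta>0$. They may be biased and may depend on the agents' errors. We call the bots \emph{coordinated} if $\xi_b=\beta$ for all $b$.

Bots keep their opinions fixed. Given a self-confidence profile $z$ in $\mc Z=[0,1]^{\mc A}$, the agents update according to
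\be\label{FJ}
x_i(t+1)=z_ix_i(0)+(1-z_i)\sum_{j\in\mc V}P_{ij}x_j(t).
\ee
The restriction of $P$ to $\mc A$ has spectral radius less than one. Hence $x(t)\to H(z)x(0)$, where $H=H(z)$ is row-stochastic and continuous in $z$. The final errors $e=H\xi$ and their local averages $m=Pe$ satisfy
\be\label{steady}
e_i=z_i\xi_i+(1-z_i)m_i,\qquad i\in\mc A.
\ee
The cost of agent $i$ is $v_i(z)=\|e_i\|^2$. Let $p_i=\sum_{b\in\mc B}H_{ib}$ be the bots' total weight in her final opinion. If the bots are coordinated, then
\be\label{cost}
v_i=\sum_{j\in\mc A}H_{ij}^2\sigma_j^2+\beta^2p_i^2 .
\ee

\begin{definition}
Let $(X_t)$ be the Markov chain with transition matrix $P$, stopped at the time $T$ at which it hits $\mc B$. Let $\P_i$ be its law when $X_0=i$. Set
$$\mc S_t=\{X_s:\,s<\min\{t,T\}\},\qquad R_t=\tau(\mc S_t).$$
The \emph{range} is $R=R_T$. The \emph{distance} $d_i$ is the least total precision of the agents on a path from $i$ to $\mc B$, including $i$.
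\end{definition}

Thus $R\ge d_i$ almost surely under $\P_i$. For unit variances, $R$ counts the distinct agents visited and $d_i$ is the graph distance to $\mc B$. Neither depends on $z$. Given $r>0$, let $F_j$ be the event that agent $j$ is visited and that the agents seen up to and including this first visit have total precision at most $r$. Then
\be\label{budget}
\sum_{j\in\mc A}\tau_j\one_{F_j}\le r .
\ee

\begin{remark}\label{rem:walk}
We use a standard representation of $H$ (see, e.g., \cite{GS}). A walker at agent $j$ \emph{pauses}, staying at $j$, with probability $z_j$, and otherwise moves according to $P$. It stops upon reaching a bot. If $z<\one$, deleting the pauses leaves the chain $(X_t)$. For a walker started at $i$, the entry $H_{ij}$ is the probability that the first pause occurs at agent $j$, and $H_{ib}$ is the probability of reaching bot $b$ without pausing. Indeed, these probabilities solve the same linear system as $H$. Let $h_{ij}$ be the probability of reaching $j$ before any pause, with $h_{ii}=1$. The strong Markov property gives
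\be\label{hit}
H_{ij}=h_{ij}H_{jj},\qquad h_{ij}p_j\le p_i,\qquad i,j\in\mc A .
\ee
\end{remark}

\subsection{Problem Setup}

The players are the agents. A \emph{best response} of $i$ to $z_{-i}$ is a minimizer of $v_i(\cdot,z_{-i})$ on $[0,1]$. A \emph{Nash equilibrium} is a profile in which every agent plays a best response.

\begin{remark}\label{rem:discount}
In \cite{CFP}, the update is $x_i(t+1)=\zeta_ix_i(t)+(1-\zeta_i)(Px(t))_i$, and agent $i$ chooses $\zeta_i$ in $[0,1]$. With coordinated bots, either some agent has $\zeta_i=1$ and learns nothing, or all agents adopt the bots' opinion. So no profile makes everybody wise.

Suppose instead that agent $i$ acts on the discounted average $\delta\sum_{t\ge0}(1-\delta)^tx_i(t)$, where $0<\delta<1$. Summing the recursion shows that the errors of these averages solve \eqref{steady} with
$$z_i=\frac{\delta}{\delta+(1-\delta)(1-\zeta_i)} .$$
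The discounted game is thus our game with action set $[\delta,1]$. For coordinated bots, Lemma~\ref{lemma:BR}(iii) below and compactness show that best responses are bounded away from zero. The two games then have the same equilibria for every sufficiently small $\delta$.
\end{remark}

\textbf{Problem statement.} We wish to identify the agents who are wise in equilibrium, to compare equilibria with the social optimum, and to obtain the same guarantees through local adaptation.

\section{Best Responses and Nash Equilibria}\label{sec:nash}

\subsection{Properties of best responses}

The first lemma uses the fact, also exploited in \cite{BC,CFP}, that an agent controls the weight of her own measurement in her final opinion, but not the relative weights of the others.

\begin{lemma}\label{lemma:BR}
\begin{enumerate}
\item[(i)] A Nash equilibrium exists.
\item[(ii)] If $z_i$ is a best response to $z_{-i}$, then
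\be\label{FOC}
\|e_i\|^2\le\ip{e_i}{\xi_i},\qquad \|e_i\|^2\le\ip{e_i}{m_i}.
\ee
\item[(iii)] If the bots are coordinated, the best response is unique, is continuous in $z_{-i}$, lies in $(0,1)$, and yields $H_{ii}=\tau_iv_i$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let $h=\sum_jP_{ij}h_{ji}$ be the probability that, after one move from $i$, the walker returns to $i$ before pausing. Since $i$ has a path to $\mc B$, we have $h<1$. Splitting on this event gives
$$m_i=he_i+(1-h)w,$$
where $w$ is a convex combination of the $\xi_j$ with $j\ne i$. Both $h$ and $w$ are continuous functions of $z_{-i}$ alone. By \eqref{steady},
$$e_i=\kappa\xi_i+(1-\kappa)w,\qquad \kappa=H_{ii}=\frac{z_i}{1-(1-z_i)h}.$$
The map $z_i\mapsto\kappa$ is an increasing bijection of $[0,1]$. So $v_i$ is continuous in $z$ and quasi-convex in $z_i$, and (i) follows from Kakutani's theorem.

At a best response, $e_i$ is the point of least norm on the segment joining $\xi_i$ and $w$. Hence $\ip{e_i}{y-e_i}\ge0$ for every $y$ on this segment. Taking $y=\xi_i$ and $y=m_i$ proves (ii).

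For coordinated bots, $w$ is nonzero and orthogonal to $\xi_i$. The unique minimizer is then $\kappa=\|w\|^2/(\sigma_i^2+\|w\|^2)$, with cost $\kappa\sigma_i^2$. This proves (iii).
\end{IEEEproof}

The next lemma turns the local inequalities \eqref{FOC} into a global bound. We state it in an abstract space and with a slack $\eta$, so that it also applies to learning.

\begin{lemma}\label{lemma:key}
Let $\mc H$ be a real Hilbert space, and let $\Pi_j$, $j\in\mc A$, be orthogonal projections onto mutually orthogonal subspaces. Let $e_i$, $i\in\mc V$, be vectors in $\mc H$, and put $m_i=\sum_jP_{ij}e_j$. Suppose that, for some $\eta\ge0$ and every $i$ in $\mc A$,
\begin{enumerate}
\item[(a)] $\|e_i\|^2\le\sigma_i\|\Pi_ie_i\|+\eta$;
\item[(b)] $\ip{e_i}{m_i-e_i}\ge-\eta$;
\item[(c)] $\ip{\Pi_je_i}{m_i-e_i}\ge0$ for every $j$ in $\mc A\setminus\{i\}$.
\end{enumerate}
Then, for every agent $i$, every $r>0$, and every integer $t\ge1$,
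\be\label{key}
\|e_i\|\le\sqrt{8/r}+3\sqrt{\eta t/2}+\E_i\big[\|e_{X_t}\|\,\one_{\{R_t\le r\}}\big].
\ee
\end{lemma}

The idea is to carry along the walk a test vector $y$ certifying that the current error is large. By (a), a large error has a sizable component along the current agent's own noise, and this uses up part of the norm of $y$. By (b) and (c), the certificate remains valid on average after the next step. Once the range exceeds $r$, no test vector is left.

\begin{IEEEproof}
The span of the vectors $e_i$ and $\Pi_je_i$ is invariant under every $\Pi_j$, so we may assume that $\mc H$ is finite-dimensional. For $\mc J\subseteq\mc A$, define
$$f_{\mc J}(y)=\|y\|^2+\sum_{j\in\mc J}\Big(\frac{\tau_j}{r}-\frac12\|\Pi_jy\|^2\Big).$$
Since the subspaces are orthogonal, $f_{\mc J}$ is a convex quadratic and
\be\label{coercive}
f_{\mc J}(y)\ge\tfrac12\|y\|^2+\tau(\mc J)/r .
\ee
For $\mc S\subseteq\mc A$, let
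$$Y(\mc S)=\{y\in\mc H:\ f_{\mc J}(y)\le1\ \text{ for all }\mc J\subseteq\mc S\}.$$
The set $Y(\emptyset)$ is the unit ball, and it contains every $Y(\mc S)$. By \eqref{coercive}, $Y(\mc S)$ is empty if $\tau(\mc S)>r$. Put
$$\ell=\sqrt{8/r}+\sqrt{2\eta t},\qquad
\Psi(i,\mc S)=\max\Big\{\ell,\ \sup_{y\in Y(\mc S)}\ip{e_i}{y}\Big\},$$
with $\sup\emptyset=-\infty$. Then, for every node $i$,
\be\label{ends}
\|e_i\|\le\Psi(i,\emptyset),\qquad \Psi(i,\mc S)\le\ell+\|e_i\|\one_{\{\tau(\mc S)\le r\}} .
\ee
We claim that, for every agent $i$ and every $\mc S\subseteq\mc A$,
\be\label{drift}
\Psi(i,\mc S)\le\sum_{k\in\mc V}P_{ik}\Psi(k,\mc S\cup\{i\})+\eta/\ell .
\ee
This is clear if $\Psi(i,\mc S)=\ell$. Otherwise, let $y$ be a maximizer over the compact set $Y(\mc S)$, and put $\psi=\ip{e_i}y>\ell$.

\emph{Step 1: the form of $y$.} Since $y\ne0$, inequality \eqref{coercive} gives $\tau(\mc S)<r$. So the origin satisfies all the constraints strictly, and the Karush--Kuhn--Tucker conditions hold at $y$. That is,
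$$e_i=\sum_{\mc J\subseteq\mc S}\nu_{\mc J}\Big(y-\frac12\sum_{j\in\mc J}\Pi_jy\Big),$$
where $\nu_{\mc J}\ge0$, and $\nu_{\mc J}=0$ whenever $f_{\mc J}(y)<1$. Let $\nu=\sum_{\mc J}\nu_{\mc J}$. Taking the inner product with $y$ gives $\psi\le\nu\|y\|^2\le\nu$.

For $j$ in $\mc A$, put $\mu_j=\sum_{\mc J\ni j}\nu_{\mc J}/(2\nu)$, which lies in $[0,1/2]$. Then $\Pi_je_i=\nu(1-\mu_j)\Pi_jy$, and hence
\be\label{form}
\nu y=e_i+\sum_{j\in\mc A}\lambda_j\Pi_je_i,\qquad \lambda_j=\frac{\mu_j}{1-\mu_j}\in[0,1].
\ee
Taking the inner product with $e_i$ gives $\nu\psi\le2\|e_i\|^2$.

\emph{Step 2: the constraints involving $i$ are slack.} By \eqref{form}, (a), and the two inequalities of Step 1,
$$\sigma_i\|\Pi_iy\|\ge\frac{\sigma_i\|\Pi_ie_i\|}{\nu}\ge\frac{\|e_i\|^2-\eta}{\nu}
\ge\frac\psi2-\frac\eta\psi>\frac\ell2-\frac\eta\ell\ge\sqrt{\frac2r}.$$
The last inequality uses $\eta/\ell\le\sqrt{\eta/(2t)}\le\sqrt{\eta t/2}$. Thus $\frac12\|\Pi_iy\|^2>\tau_i/r$, and so
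$$f_{\mc J\cup\{i\}}(y)<f_{\mc J}(y)\le1,\qquad \mc J\subseteq\mc S\setminus\{i\}.$$
Whether or not $i$ belongs to $\mc S$, it follows that $y\in Y(\mc S\cup\{i\})$ and $\lambda_i=0$.

\emph{Step 3: one move of the walk.} Since $\lambda_i=0$, equation \eqref{form} together with (b) and (c) gives $\nu\ip{y}{m_i-e_i}\ge-\eta$. As $\nu>\ell$,
$$\sum_kP_{ik}\Psi(k,\mc S\cup\{i\})\ge\sum_kP_{ik}\ip{e_k}y=\ip{m_i}y\ge\psi-\eta/\ell .$$
This proves \eqref{drift}.

The pair $(X_s,\mc S_s)$ is constant from time $T$ on, and $\mc S_{s+1}=\mc S_s\cup\{X_s\}$ for $s<T$. Iterating \eqref{drift} therefore yields
$$\Psi(i,\emptyset)\le\E_i[\Psi(X_t,\mc S_t)]+t\eta/\ell .$$
Now \eqref{key} follows from \eqref{ends} and $t\eta/\ell\le\sqrt{\eta t/2}$.
\end{IEEEproof}

\subsection{The accuracy of Nash equilibria}

For each agent $i$, define
\be\label{rho}
\rho_i=\inf_{r>0}\Big\{\sqrt{8/r}+\beta\,\P_i(R\le r)\Big\}.
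\ee
Letting $r$ increase to $d_i$ shows that $\rho_i^2\le8/d_i$, whatever the value of $\beta$.

\begin{theorem}[Range law]\label{theo:range}
Let $z$ be any Nash equilibrium and $i$ any agent.
\begin{enumerate}
\item[(i)] For arbitrary bots,
$$v_i(z)\le\rho_i^2\le 8/d_i .$$
\item[(ii)] For coordinated bots and every $r>0$,
$$\sqrt{v_i(z)}\ \ge\ \beta p_i\ \ge\ \frac{\beta\,\P_i(R\le r)}{1+\beta^2r}.$$
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
(i) Apply Lemma~\ref{lemma:key} in $L^2$ with $\eta=0$, where $\Pi_j$ is the projection onto the line spanned by $\xi_j$. Conditions (a) and (b) follow from \eqref{FOC}. For $j\ne i$, equation \eqref{steady} gives $\Pi_je_i=(1-z_i)\Pi_jm_i$. Hence
\be\label{shrink}
\ip{\Pi_je_i}{m_i-e_i}=z_i(1-z_i)\|\Pi_jm_i\|^2\ge0,
\ee
which is (c). Since $T$ is almost surely finite, letting $t\to\infty$ in \eqref{key} proves the claim.

(ii) By Lemma~\ref{lemma:BR}(iii), $z<\one$, so every $p_j$ is positive. We first show that
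\be\label{vp}
v_j\le\beta^2p_j,\qquad j\in\mc A .
\ee
Let $M=\max_jv_j/p_j$, attained at agent $k$. By \eqref{hit} and Lemma~\ref{lemma:BR}(iii),
$$H_{kj}\sigma_j^2=h_{kj}v_j\le Mh_{kj}p_j\le Mp_k .$$
Substituting into \eqref{cost} gives $Mp_k=v_k\le Mp_k(1-p_k)+\beta^2p_k^2$. So $M\le\beta^2$, which is \eqref{vp}.

Now start the walker of Remark~\ref{rem:walk} at $i$. Let $G$ be the event that it never pauses, so that $\P_i(G)=p_i$. Let $E_j$ be the event that $F_j$ occurs and that no pause precedes the first visit to $j$. If $R\le r$, then either $G$ occurs, or the first pause is at some $j$ for which $E_j$ occurs. Using the strong Markov property at the first visit to $j$, and $H_{jj}=\tau_jv_j\le\beta^2\tau_jp_j$, we get
\begin{align*}
\P_i(R\le r)&\le p_i+\sum_{j\in\mc A}\P_i(E_j)H_{jj}
\le p_i+\beta^2\sum_{j\in\mc A}\tau_j\P_i(E_j)p_j\\
&=p_i+\beta^2\sum_{j\in\mc A}\tau_j\P_i(E_j\cap G)\le(1+\beta^2r)p_i .
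\end{align*}
The last step uses \eqref{budget}. Finally, $v_i\ge\beta^2p_i^2$ by \eqref{cost}.
\end{IEEEproof}

\begin{corollary}\label{coro:wise}
Consider a sequence of networks with coordinated bots, a fixed $\beta$, and a distinguished agent $i_n$ in the $n$-th network. The following are equivalent:
\begin{enumerate}
\item[(i)] $v_{i_n}\to0$ along some sequence of Nash equilibria;
\item[(ii)] $v_{i_n}\to0$ along every sequence of Nash equilibria;
\item[(iii)] $\P_{i_n}(R\le r)\to0$ for every $r>0$.
\end{enumerate}
Moreover, (iii) implies (ii) for arbitrary bots.
\end{corollary}
\begin{IEEEproof}
Theorem~\ref{theo:range}(ii) gives (i)$\Rightarrow$(iii). Theorem~\ref{theo:range}(i) gives (iii)$\Rightarrow$(ii). Lemma~\ref{lemma:BR}(i) gives (ii)$\Rightarrow$(i).
\end{IEEEproof}

\begin{remark}
The upper bound is local. Lemma~\ref{lemma:key} assumes nothing about the vectors $e_b$, so any agent who does not optimize can be relabeled as a bot. For instance, suppose that every node fewer than $d$ steps away from $i$ is an agent of unit variance who plays a best response. Then $v_i\le8/d$, whatever the rest of the network does.
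\end{remark}

\section{Efficiency of Nash Equilibria}\label{sec:eff}

In this section, we choose units so that $\sigma_i\le1$ for all agents. Since $z_i=1$ is always available, every equilibrium satisfies
\be\label{only}
v_i\le\min\{1,\rho_i^2\},\qquad i\in\mc A.
\ee
The upper bounds below use no other property of equilibria.

\subsection{Comparison with a social planner}

Let
$$v^*=\min_{z\in\mc Z}\ \max_{i\in\mc A}\ v_i(z),$$
where the costs are computed against coordinated bots. The next result is the counterpart, in the presence of bots, of the equivalence between strict equilibria and Pareto optima in \cite{CFP}. If some profile makes all agents wise, then every equilibrium does.

\begin{theorem}\label{theo:anarchy}
\begin{enumerate}
\item[(i)] On every network, and against arbitrary bots with $\|\xi_b\|\le\beta$, every Nash equilibrium satisfies
$$\max_{i\in\mc A}v_i\le36\,(v^*)^{2/3}.$$
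\item[(ii)] The exponent is optimal. For every $n\ge2$, there is a network with one coordinated bot in which $v^*\le5/n$, while every Nash equilibrium has $\max_iv_i\ge n^{-2/3}/4$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Part (ii) is proved in Appendix~\ref{app:complete}. For (i), fix any profile $z<\one$, and let $u$ be its largest cost against coordinated bots. By \eqref{only} and continuity of the costs, it suffices to show that $\min\{1,\rho_i\}\le6u^{1/3}$. We may assume that $u\le1/64$. By \eqref{cost} and the Cauchy--Schwarz inequality, the matrix $H=H(z)$ satisfies
\be\label{planner}
\beta p_j\le\sqrt u,\qquad H_{jj}\le\sqrt{u\tau_j}\le\tau_j\sqrt u,\qquad \sum_{k\in\mc S}H_{jk}\le\sqrt{u\,\tau(\mc S)}
\ee
for every agent $j$ and every $\mc S\subseteq\mc A$.

Set $r=u^{-2/3}$. Run the walker of Remark~\ref{rem:walk} from $i$ with profile $z$. Cut its trajectory into \emph{epochs}, each ending at a pause or upon arrival at a bot. Call an epoch \emph{early} if the set $\mc S$ of agents visited by its start, including the current one, has $\tau(\mc S)\le r$. The early epochs form an initial segment, and their number $K$ has finite mean because $z<\one$.

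An early epoch that is followed by another early epoch ends with a pause at some agent $j$. There are two cases.
\begin{itemize}
\item The agent $j$ belongs to $\mc S$. Given the past, an early epoch ends with a pause in $\mc S$ with probability at most $\sqrt{ur}=u^{1/6}\le1/2$.
\item The agent $j$ is first visited during this epoch. Then $F_j$ occurs, and the first pause after that visit is at $j$. By \eqref{budget} and \eqref{planner}, the expected number of such epochs is at most $\sum_j\P_i(F_j)H_{jj}\le r\sqrt u$.
\end{itemize}
Hence $\E_i[K]\le1+\E_i[K]/2+r\sqrt u$, that is, $\E_i[K]\le2+2r\sqrt u$.

If $R\le r$, then some early epoch ends at a bot. Given the past, each epoch does so with probability at most $\sqrt u/\beta$. Therefore
$$\beta\,\P_i(R\le r)\le\sqrt u\,\E_i[K]\le2u^{1/2}+2u^{1/3}\le3u^{1/3}.$$
By \eqref{rho}, $\rho_i\le(\sqrt8+3)u^{1/3}\le6u^{1/3}$.
\end{IEEEproof}

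The example in (ii) is a complete graph, and its exponent reflects the cube-root law of \cite{BC}. Part (i) shows that no network has a worse exponent.

\subsection{Undirected networks with few bots}

Let $P$ be the simple random walk on a connected, simple, undirected graph with node set $\mc V$. Its centrality vector $\pi$ is proportional to the degrees. Let $\epsilon=\sum_{b\in\mc B}\pi_b$. For $\Delta\ge1$, call the graph \emph{$\Delta$-sparse} if every set of $k$ nodes spans at most $\Delta k$ edges. Trees, planar graphs, and graphs of bounded degree are of this kind.

\begin{theorem}\label{theo:undirected}
Let $\beta\le1$.
\begin{enumerate}
\item[(i)] Every Nash equilibrium satisfies
$$\sum_{i\in\mc A}\pi_iv_i\le C\epsilon^{2/7}.$$
If the graph is $\Delta$-sparse, then $\sum_{i\in\mc A}\pi_iv_i\le C(\Delta\epsilon)^{2/5}$.
\item[(ii)] Both exponents are optimal. There are graphs with a single bot and arbitrarily small $\epsilon$ on which, in every Nash equilibrium, every agent has $v_i\ge c\,\epsilon^{2/7}/\log^2(1/\epsilon)$. The same holds for trees with $2/5$ in place of $2/7$.
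\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Part (ii) is proved in Appendix~\ref{app:spider}. For (i), we use two bounds of Barnes and Feige \cite{BF} for simple random walk on a connected graph, valid from any starting node. The expected time to visit $k\le|\mc V|$ distinct nodes is at most $Ck^3$. The expected time until the walk has either visited $k$ distinct nodes or traversed $M$ distinct edges is at most $CkM$.

On a $\Delta$-sparse graph, take $M$ to be the smaller of $\lfloor\Delta k\rfloor+1$ and the total number of edges. Traversing $M$ distinct edges then forces a visit to $k$ nodes. So the expected time to visit $k$ nodes is at most $\Gamma k^\alpha$, where $(\Gamma,\alpha)=(C,3)$ in general and $(\Gamma,\alpha)=(C\Delta,2)$ in the sparse case.

Let $r\ge1$. Since all precisions are at least one, $R\le r$ implies that at most $r$ agents are visited. Let $\tilde X$ be the walk that is not stopped at bots. Reversing trajectories by means of $\pi_iP_{ij}=\pi_jP_{ji}$ gives
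$$\sum_{i\in\mc A}\pi_i\P_i(R\le r)\le\sum_{b\in\mc B}\pi_b\sum_{t\ge1}
\P_b\big(\{\tilde X_1,\dots,\tilde X_t\}\text{ is a set of at most $r$ agents}\big).$$
On the last event, $\tilde X_1,\dots,\tilde X_t$ comprise fewer than $k=\min\{\lfloor r\rfloor+1,|\mc V|\}$ distinct nodes. The inner sum is thus at most $\Gamma k^\alpha\le\Gamma(2r)^\alpha$.

For $\lambda$ in $(0,1]$, take $r=32/\lambda^2$. By \eqref{only}, $\sqrt{v_i}>\lambda$ implies $\P_i(R\le r)>\lambda/2$. Markov's inequality then gives
$$\sum_{i:\,\sqrt{v_i}>\lambda}\pi_i\le C\Gamma\epsilon\,\lambda^{-2\alpha-1}.$$
Multiply the left-hand side by $2\lambda$ and integrate over $(0,1]$, bounding it by $1$ for $\lambda\le\lambda_0$. This yields
$$\sum_{i\in\mc A}\pi_iv_i\le\lambda_0^2+C\Gamma\epsilon\,\lambda_0^{1-2\alpha}$$
for every $\lambda_0>0$. The choice $\lambda_0=(\Gamma\epsilon)^{1/(2\alpha+1)}$ proves (i).
\end{IEEEproof}

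\begin{remark}\label{rem:BC}
The method also covers the persistent transmission errors of \cite{BC}. Suppose that there are $n\ge2$ agents and no bots, that $P$ is irreducible, and that $m_i$ in \eqref{steady} is replaced by $m_i+\varepsilon_i$, where $\|\varepsilon_i\|\le\omega\le1$. At an equilibrium with $z>0$, the proof of Lemma~\ref{lemma:BR} still has $h<1$, and it gives \eqref{FOC} with $m_i+\varepsilon_i$ in place of $m_i$.

Now multiply $P$ by $1-q$, and give each agent a private bot of weight $q$ and error $m_i+\varepsilon_i/q$. This leaves unchanged what she hears. Applying Lemma~\ref{lemma:key}, and letting first $t\to\infty$ and then $q\to0$, gives
$$\sqrt{v_i}\le\sqrt{8/r}+\omega\sum_{t\ge1}\P_i(R_t\le r),\qquad 0<r<\tau(\mc A),$$
where $R_t$ refers to the original network. On an undirected graph with unit variances, the sum is at most $Cr^3$ by \cite{BF}. Taking $r=\min\{\omega^{-2/7},n-1\}$ gives $v_i\le C(\omega^{2/7}+1/n)$ for every agent.
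\end{remark}

\section{Myopic learning dynamics}\label{sec:dyn}

The agents now discuss a sequence of issues $k=1,2,\dots$, with states $\theta(k)$ and initial errors $\xi(k)$. Let $(\mc F_k)$ be a filtration describing the history before issue $k$, so that $\xi(k)$ is $\mc F_{k+1}$-measurable. We assume that errors are bounded, and choose units so that $|\xi_i(k)|\le1$ for every node. We also assume that
$$\E[\xi_i(k)^2\,|\,\mc F_k]=\sigma_i^2,\qquad \E[\xi_i(k)\xi_j(k)\,|\,\mc F_k]=0,\qquad \E[\xi_b(k)^2]\le\beta^2$$
for distinct agents $i,j$ and all bots $b$. The bots may choose their opinions knowing the history, the current state, and all current measurements.

On issue $k$, the agents run \eqref{FJ} to its limit with profile $z(k)$, which produces errors $e(k)$ and local averages $m(k)$. The state $\theta(k)$ is then revealed. Starting from any $z(1)$ in $\mc Z$, each agent updates
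\be\label{rule}
z_i(k+1)=\Big[z_i(k)-\frac{e_i(k)\,\big(\xi_i(k)-m_i(k)\big)}{2\sqrt k}\Big]_0^1 ,
\ee
where $[\cdot]_0^1$ is the projection onto $[0,1]$. She needs only her own final error and the gap between her measurement and her neighbors' average final opinion. This is the least-mean-squares rule \cite{WH}. It is myopic, in that it treats the neighbors' opinions as unaffected by $z_i$. Let
$$V_i(N)=\frac1N\sum_{k=1}^N\E[e_i(k)^2].$$

\begin{theorem}\label{theo:learning}
Under rule \eqref{rule}, the following hold for every agent $i$.
\begin{enumerate}
\item[(i)] For all integers $N,t\ge1$ and all $r>0$,
$$\sqrt{V_i(N)}\le\sqrt{8/r}+\P_i(R_t\le r)+4\,t^{1/2}N^{-1/4}.$$
\item[(ii)] $\limsup_{N\to\infty}V_i(N)\le\rho_i^2\le8/d_i$. Consequently, the bounds of Theorems~\ref{theo:anarchy}(i) and~\ref{theo:undirected}(i) hold with $\limsup_NV_i(N)$ in place of $v_i$.
\item[(iii)] If there are no bots and $P$ is irreducible and aperiodic, then
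$$\lim_{N\to\infty}V_i(N)=V_{\min}=\Big(\sum_{j\in\mc A}\sigma_j^{-2}\Big)^{-1}.$$
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
We begin with the regret bound for online gradient descent \cite{Zinkevich}. Put $g_k=e_i(k)(\xi_i(k)-m_i(k))$, so that $|g_k|\le2$. Projection is nonexpansive, so for every $a$ in $[0,1]$,
$$g_k(z_i(k)-a)\le\sqrt k\,\big[(z_i(k)-a)^2-(z_i(k+1)-a)^2\big]+1/\sqrt k .$$
Summation by parts gives $\sum_{k\le N}g_k(z_i(k)-a)\le3\sqrt N$. By \eqref{steady}, the summand equals $e_i(k)(e_i(k)-\xi_i(k))$ when $a=1$, and $e_i(k)(e_i(k)-m_i(k))$ when $a=0$.

Let $\mc H$ be the space of sequences $f=(f(1),\dots,f(N))$ of square-integrable random variables, with inner product $\ip f{f'}=N^{-1}\sum_k\E[f(k)f'(k)]$. Then $\|e_i\|^2=V_i(N)$. With $\eta=3/\sqrt N$, we have shown that
\be\label{approx}
\|e_i\|^2\le\ip{e_i}{\xi_i}+\eta,\qquad \|e_i\|^2\le\ip{e_i}{m_i}+\eta .
\ee

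For an agent $j$, consider the subspace of sequences $(\phi_k\xi_j(k))_k$ with $\phi_k$ in $L^2(\mc F_k)$. By the conditional moment assumptions, these subspaces are closed and mutually orthogonal. Their projections are
$$(\Pi_jf)(k)=\tau_j\,\E[f(k)\xi_j(k)\,|\,\mc F_k]\,\xi_j(k).$$
Since $\Pi_i\xi_i=\xi_i$ and $\|\xi_i\|=\sigma_i$, the inequalities \eqref{approx} imply conditions (a) and (b) of Lemma~\ref{lemma:key}. Since $z(k)$ is $\mc F_k$-measurable, we have $(\Pi_je_i)(k)=(1-z_i(k))(\Pi_jm_i)(k)$ for $j\ne i$. As in \eqref{shrink},
$$\ip{\Pi_je_i}{m_i-e_i}=\frac1N\sum_{k=1}^N\E\big[z_i(k)(1-z_i(k))\,(\Pi_jm_i)(k)^2\big]\ge0 .$$
So (c) holds, and \eqref{key} applies.

All the norms $\|e_j\|$ are at most one, and $3\sqrt{3/2}<4$. This proves (i). For (ii), bound the last term of \eqref{key} by $\beta\P_i(R\le r)+\P_i(T>t)$, and let first $N\to\infty$ and then $t\to\infty$. As $V_i(N)\le1$, the numbers $\limsup_NV_i(N)$ satisfy \eqref{only}, which gives the stated consequences.

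For (iii), the dynamics \eqref{FJ} still converges for every $z$, with $H(z)$ row-stochastic. Indeed, for $z=0$ this follows from aperiodicity, and otherwise the iteration matrix has spectral radius less than one. So \eqref{approx} remains valid, and its second inequality gives
$$\sum_jP_{ij}\|e_j-e_i\|^2\le\sum_jP_{ij}\|e_j\|^2-\|e_i\|^2+2\eta .$$
Averaging with respect to the stationary distribution $\pi>0$ yields $\sum_{i,j}\pi_iP_{ij}\|e_j-e_i\|^2\le2\eta$. By irreducibility, $\|e_i-e_j\|\to0$ as $N\to\infty$ for all $i$ and $j$.

The first inequality in \eqref{approx}, written for agent $j$, now gives $\|e_i\|^2\le\ip{e_i}{\xi_j}+o(1)$. Average over $j$ with weights $\tau_jV_{\min}$. Since $\|\sum_j\tau_jV_{\min}\xi_j\|^2=V_{\min}$, we obtain
$$\|e_i\|^2\le\|e_i\|\sqrt{V_{\min}}+o(1).$$
Hence $\limsup_NV_i(N)\le V_{\min}$. Conversely, the Cauchy--Schwarz inequality gives $\E[e_i(k)^2|\mc F_k]=\sum_jH_{ij}(z(k))^2\sigma_j^2\ge V_{\min}$ for every $k$.
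\end{IEEEproof}

The bound in (i) involves only the first $t$ steps of the walk. The number of issues that an agent needs in order to become accurate is therefore controlled by her neighborhood, regardless of the size of the network.

\section{Examples}\label{sec:ex}

In this section and in the appendices, all variances equal one and there is a single coordinated bot with $\beta=1$.

\emph{Both sides of Theorem~\ref{theo:range} have the right order.} Place the bot at node $0$, and let agent $i\ge1$ listen only to node $i-1$. By induction, the equilibrium is $z_i=1/(i+1)$, and $e_i$ is the arithmetic mean of $\xi_0,\dots,\xi_i$. So $v_i=1/(d_i+1)$, which matches the upper bound up to a constant.

Next, let one further agent listen with equal weights to the last nodes of $M$ disjoint such paths, each containing $d-1$ agents. Her range equals $d$. Playing zero would give her cost $1/d^2+(d-1)/(Md^2)$, so her equilibrium cost is no larger. For large $M$, this matches the lower bound $1/(d+1)^2$. The gap between the two sides of Theorem~\ref{theo:range} thus cannot be closed by any bound that depends only on the law of $R$.

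\emph{No common self-confidence value can replace adaptation.} Consider agents $1,\dots,n$ and a bot at $n+1$. Let $P_{k,k+1}=1/3$, let $P_{k,k-1}=2/3$ for $k\ge2$, and let $P_{11}=2/3$. Agent $1$ is prominent in the sense of \cite{GJ}. If all agents use the same self-confidence value, reversibility with respect to the weights $2^{-k}$ and \eqref{hit} give
$$H_{1k}=2^{1-k}H_{k1}\le2^{1-k}H_{11}.$$
Thus $H_{11}\ge(1-p_1)/2$, and
$$v_1\ge(1-p_1)^2/4+p_1^2\ge1/5 .$$
In contrast, her error is at most $8/n$ in every equilibrium, and also in the long-run average under \eqref{rule}.

\section{Conclusions and Future Works}\label{sec:concl}

We have shown that one self-interested parameter per agent protects a crowd against both prominent individuals and manipulators. An agent is wise in equilibrium exactly when the chain of influence behind her opinion is likely to meet a large amount of independent information before it meets a bot. A local rule achieves the same upper bounds.

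Several questions remain open. We have not shown that the equilibrium is unique, or that the profiles generated by \eqref{rule} converge: Theorem~\ref{theo:learning} concerns time averages. The rule also needs the state to be revealed after each issue, and it would be valuable to remove this requirement. Finally, the best constant in the distance bound lies between $1$ and $8$, and a logarithmic gap remains in Theorem~\ref{theo:undirected}.

\appendices

\section{Proof of Theorem~\ref{theo:anarchy}(ii)}\label{app:complete}

Take $n$ nodes, one of which is the bot, and let every entry of $P$ equal $q=1/n$.

Suppose first that $z_i=\sqrt q$ for all agents. At each step, the walker pauses with probability $\sqrt q$ and moves to the bot with probability at most $q$. Hence $p_i\le\sqrt q$. For agents $i$ and $j$, symmetry and \eqref{steady} give $H_{ij}=\sqrt q\,\one_{\{i=j\}}+a$, where
$$a=(1-\sqrt q)\,q\sum_{k\in\mc A}H_{kj}=(1-\sqrt q)\,q\sum_{k\in\mc A}H_{jk}\le q .$$
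By \eqref{cost}, $v^*\le q+2a\sqrt q+na^2+q\le5q$.

Now consider an equilibrium, and let $\bar v=\max_iv_i$. By Lemma~\ref{lemma:BR}(iii), $z_j\le H_{jj}\le\bar v$ for all $j$. Therefore
$$p_i\ge\sum_{t\ge1}(1-\bar v)^t(1-q)^{t-1}q\ge\frac{(1-\bar v)q}{q+\bar v}.$$
If $\bar v\le q^{2/3}/4$, the right-hand side is at least $\frac35q^{1/3}$. Then $\bar v\ge p_i^2\ge\frac9{25}q^{2/3}$, a contradiction. \hfill$\blacksquare$

\section{Proof of Theorem~\ref{theo:undirected}(ii)}\label{app:spider}

Fix an integer $s\ge2$. A hub agent $o$ is adjacent to the bot and to the first nodes of $L=512s^3$ disjoint \emph{arms}. In the tree, each arm is a path on $s^2$ nodes. In the general graph, each arm has $s^2$ further nodes, which form a clique together with the last node of the path.

The bot has degree one. So $\epsilon$ is of order $s^{-5}$ in the tree and of order $s^{-7}$ in the general graph. In both cases, it suffices to prove that every equilibrium satisfies
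\be\label{goal}
v_i\ge c/(s\log s)^2,\qquad i\in\mc A.
\ee

We first bound the costs from above. A walk from any agent must pass through the hub to reach the bot. The number of distinct arms that it then enters from the hub is uniform on $\{0,\dots,L\}$. For $r=64s^2$, this gives $\P_i(R\le r)\le r/L=1/(8s)$. By Theorem~\ref{theo:range}(i) and Lemma~\ref{lemma:BR}(iii),
\be\label{small}
H_{jj}=v_j\le\Big(\frac{\sqrt8+1}{8s}\Big)^2\le\frac1{4s^2},\qquad j\in\mc A .
\ee

An excursion from the hub into an arm visits the $k$-th node of the path with probability $1/k$. It visits each additional clique node with probability at most $s^{-2}$. So it visits at most $2+2\log s$ distinct arm nodes in expectation. By \eqref{small} and the strong Markov property at first visits, the walker of Remark~\ref{rem:walk} pauses during the excursion with probability at most $(2+2\log s)/(4s^2)$.

Start the walker at the hub, and let $D$ be the expected number of its departures from the hub before its first pause or its arrival at the bot. Then $p_o=D/(L+1)$. The walker either reaches the bot without pausing, or first pauses at the hub, or first pauses in an arm. Hence
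$$1\le p_o+\frac1{4s^2}+(L+1)\,p_o\,\frac{2+2\log s}{4s^2},$$
and so $p_o\ge c/(s\log s)$.

Finally, an arm has at most $2s^2$ nodes. By \eqref{hit} and \eqref{small}, a walker started in an arm reaches the hub before pausing with probability at least $1/2$. Thus $p_i\ge p_o/2$ for every agent, and \eqref{goal} follows from $v_i\ge p_i^2$. \hfill$\blacksquare$

\end{document}
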